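# Functional principal component analysis when observation changes the curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional principal component analysis usually treats each curve as fixed before it is measured. In clinical follow-up, however, a visit and its noisy reading can change the later course of the curve. We study what remains identifiable under such feedback when the visit intensity is of order $m$ and depends only on the observed history. Inverse intensity weighting still identifies the mean, but the covariance is in general not identified. Suppose that the data are distributed as in a model without feedback, with Poisson visits at rate $m$, normal errors of variance $\sigma^2$, and a sufficiently flexible Gaussian curve with covariance $C$, such as a Brownian or Matérn process. We show that the identified set for the covariance, centred at $C$ and multiplied by $m^{1/2}/\sigma$, converges to the set of operators $B+B^*$ with $B$ triangular and $B^*B\le C$. The identified set of a simple eigenvalue is asymptotically an interval, whose length is given by a greatest convex minorant. For informative visits, two multiples of the same set give inner and outer limits. For curves with $d\ge1$ derivatives, under moment and eigengap conditions, the minimax mean squared error from $n$ subjects is of order $n^{-1}+m^{-1}$ for the covariance, its leading eigenvalue and its leading eigenfunction. The parametric rate thus requires at least order $n$ visits per subject, whatever the value of $d$.

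## 1 Introduction

Clinical markers are measured so that someone can act on them. A low CD4 count may lead to a change of antiretroviral regimen, and a high blood pressure reading to a larger dose. The physician responds to the recorded value, including its measurement error, and the response alters the patient's later trajectory. We ask whether the principal components of such trajectories, as they occur under the prevailing pattern of care, can be recovered from the records.

The theory is well developed when times and errors are independent of the curves. Pooling pairs of readings across subjects estimates the covariance from sparse data (Yao et al., 2005), and eigenvalues can be estimated at the root-$n$ rate from a bounded number of visits per subject (Hall et al., 2006). With $m$ visits per subject and smoothness $d$, the mean and covariance attain the parametric rate once $m$ is of order $n^{1/(2d)}$; see Cai and Yuan (2011), Zhang and Wang (2016), and the recent minimax theory of Yan and Yao (2026).

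Weaver et al. (2023) allowed visits and curves to share a latent factor. Sang et al. (2025) allowed visits to depend on the observed history and, extending Lin et al. (2004), weighted each pair of readings by a product of inverse intensities. Their identifying assumption says that, given the history, a visit at time $t$ is unrelated to the current value $X(t)$. It does not prevent a visit from affecting later values. What their weighted pairs estimate in that case, and how much any method can learn about the covariance, appear not to have been examined.

Feedback is familiar in other settings. Causal analyses of monitoring distinguish the direct effect of a test from its effect through treatment (Robins et al., 2008). Feedback can destroy point identification in nonlinear panel models (Bonhomme et al., 2023). The closest idea comes from stochastic realization theory, where the output law of a linear system does not determine the state covariance if state and observation noises may be correlated (Lindquist and Picci, 2015). Covariances can also be unidentified because some pairs of times are never observed together (Delaigle et al., 2021). In our setting every pair of times has positive intensity.

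In this article we first show that the assumptions of Sang et al. (2025) do not identify the covariance, and we describe the bias of the weighted covariance at every $m$. Our main result determines the limit of the rescaled identified set around flexible Gaussian models with normal errors, and gives an explicit interval for each simple eigenvalue. The limit is exact for Poisson visits and is bracketed within a constant factor for informative visits whose intensity is of order $m$. Finally, under moment and eigengap conditions, we prove that feedback moves the boundary of the parametric regime to $m\asymp n$ for every smoothness $d\ge1$. Proofs are in the Supplementary Material.

## 2 Basic Setup

### 2.1 Functional principal component analysis and the observation process

Let $X$ be a random function on $[0,1]$ with $\sup_tE X(t)^2<\infty$, mean $\mu$ and covariance operator $C$. The eigenvalues and eigenfunctions of $C$ are $\kappa_1\ge\kappa_2\ge\cdots$ and $\varphi_1,\varphi_2,\ldots$. For any compact self-adjoint operator $A$, let $\kappa_j(A)$ be its $j$th largest positive eigenvalue, or zero if there is none.

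We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2[0,1]$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Hilbert–Schmidt operators are identified with kernels through $(Bg)(s)=\int B(s,t)g(t)\,dt$, and $h\otimes c$ has kernel $h(s)c(t)$. We call $B$ *triangular* if $B(s,t)=0$ for almost all $s>t$. The relation $A\le A'$ means that $A'-A$ is nonnegative definite.

A subject is seen at times $0<T_1<T_2<\cdots$ in $(0,1]$, with counting process $N$ and readings $Y_j=X(T_j)+\epsilon_j$. The sequence $(T_j,Y_j)$ is the subject's *record*, and its distribution is the *observed law*. Records of different subjects are independent and identically distributed.

### 2.2 Informative observation times and feedback

Let $\mathcal O_t$ be the filtration generated by the record. Let $\mathcal F_t\supset\mathcal O_t$ be a filtration that also contains the subject's unobserved history, and with respect to which $X$ is predictable. Fix constants $0<a\le b$ and a deterministic function $\rho$ that is bounded and bounded away from zero. The integer $m\ge1$ measures the frequency of visits.

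**Assumption 1.** (i) The process $N$ has an $\mathcal F$-intensity $\lambda$ that is $\mathcal O$-predictable, and
$$am\rho(t)\le\lambda(t)\le bm\rho(t).$$
(ii) At every visit $E(\epsilon_j\mid\mathcal F_{T_j-})=0$, and $E(\epsilon_j^2\mid\mathcal F_{T_j-})$ is bounded by a constant.

Part (i) implies the identifying assumption of Sang et al. (2025), and it covers proportional intensities with bounded functions of the record as covariates. The case $a=b=1$ is a Poisson design with rate $m\rho$. We call $\lambda$, viewed as a function of the record, the *visit rule*. The errors are called *normal* if $\epsilon_j$ is $N(0,\sigma^2)$ given $\mathcal F_{T_j-}$.

A *model* is any specification satisfying Assumption 1. It is *nonreactive* if the whole curve is $\mathcal F_0$-measurable. In a general model $X(t)$ may depend on earlier visits and readings, so an error is uncorrelated with the past of the curve but may be correlated with its future.

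### 2.3 Identification via inverse intensity weighting

In every model,
$$E\sum_j\frac{f(T_j)Y_j}{\lambda(T_j)}=\langle\mu,f\rangle\qquad(f\in L^2),$$
so the mean is identified. The corresponding identity for the covariance is equation (2) of Sang et al. (2025). Its derivation uses the fact that the intensity at time $s$ is unchanged by conditioning on $X(t)$ for $t>s$. This is true in nonreactive models, but it does not follow from their assumptions.

**Example 1.** Let $h$ and $c$ be infinitely differentiable functions of unit norm, supported in $(0,1/2)$ and $(1/2,1)$. Let $N$ be Poisson with rate $m$, let $\zeta,\eta'$ be standard normal, and let the errors be bounded, centred and identically distributed, with all these variables independent. Compare $X=\zeta h+\eta'c$ with $X=\zeta h+\eta c$, where $\eta=\zeta$ if $N(1/2)=0$ and $\eta=\eta'$ otherwise.

If $N(1/2)=0$, only the coefficient of $c$ enters the readings, and it is standard normal in both models. Otherwise the two curves coincide. The observed laws are therefore equal, while the covariances differ by
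$$e^{-m/2}(h\otimes c+c\otimes h).$$
Both models satisfy the stated assumptions of Sang et al. (2025).

The discrepancy in Example 1 is exponentially small in $m$. It becomes much larger when the curve can also respond to the readings.

## 3 Estimation

We consider two procedures. The first is inverse intensity weighting with an augmentation term, a standard device for irregular visits (Coulombe and Yang, 2024). Let $p$ be an $\mathcal O$-predictable forecast of $X$ with $\sup_tEp(t)^2<\infty$, and put
$$Z_p(f)=\langle p,f\rangle+\sum_j\frac{f(T_j)\{Y_j-p(T_j)\}}{\lambda(T_j)}.$$
Define a bounded function $D_p$ and an operator $\Gamma_p$ by
$$\int fgD_p=E\sum_j\frac{f(T_j)g(T_j)\{Y_j-p(T_j)\}^2}{\lambda(T_j)^2},\qquad
\langle f,\Gamma_pg\rangle=\operatorname{cov}\{Z_p(f),Z_p(g)\}-\int fgD_p .$$
The observed law determines $\lambda$, which is also the $\mathcal O$-intensity of $N$. It therefore determines $D_p$ and $\Gamma_p$. When $\lambda$ is known, the displayed quantities can be estimated by sample moments. Subtracting $\int fgD_p$ removes the products of a reading with itself, so $\Gamma_\mu$ is the population version of the pair-weighted covariance of Sang et al. (2025).

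The second procedure does not use the intensity. With $T_0=0$, set
$$\widetilde X(t)=Y_j\qquad(T_{j-1}<t\le T_j),\tag{1}$$
and set $\widetilde X(t)=0$ after the last visit. Each reading is carried backward, so its weight is fixed before its error is realized. Let $\widehat C$ be the sample covariance, with divisor $n$, of $\widetilde X_1,\ldots,\widetilde X_n$, and let $(\widehat\kappa_1,\widehat\varphi_1)$ be its leading eigenpair.

## 4 Theoretical Properties

### 4.1 Bias of the weighted covariance

The first theorem holds at every visit frequency and requires no smoothness.

**Theorem 1.** *Under Assumption 1, $\Gamma_p=C+B+B^*$, where $B$ is a triangular Hilbert–Schmidt operator satisfying*
$$\langle f,Bg\rangle^2\le\Big(\int f^2D_p\Big)\langle g,Cg\rangle\qquad(f,g\in L^2).\tag{2}$$
*In a nonreactive model $B=0$. In every model, with $\delta=(\operatorname{ess\,sup}D_p)^{1/2}$,*
$$\|\Gamma_p-C\|_{\rm HS}\le\delta(2\operatorname{tr}C)^{1/2},\qquad
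\big|\{\kappa_j(\Gamma_p)+\delta^2\}^{1/2}-\kappa_j^{1/2}\big|\le\delta\quad(j\ge1).\tag{3}$$

**Remark 1.** Both $\Gamma_p$ and $\delta$ are identified, so (3) gives identified bounds for all eigenvalues simultaneously. If the second moments stay bounded as $m$ grows, then $\delta=O(m^{-1/2})$.

### 4.2 The identified set for the covariance

Suppose now that the data look exactly as they would without feedback. For each $m$ we take a *reference model* satisfying the following condition.

**Assumption 2.** The reference model is nonreactive. Its curve is mean-square continuous, with a law that does not depend on $m$, and $E(\epsilon_j^2\mid\mathcal F_{T_j-})=\sigma^2>0$.

In §4.2 and §4.3, $C$, $\kappa_j$ and $\varphi_j$ refer to the reference model. The *identified set* $\mathcal C_m$ consists of the covariance operators of all models that satisfy Assumption 1 and have the same observed law as the reference model. To attain the bounds we need a further condition.

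**Assumption 3.** The reference curve is Gaussian with continuous paths, and the errors are normal. For every infinitely differentiable $h$ with compact support in $(0,1)$, there is $\tau>0$ such that $\tau^2h\otimes h\le C$.

The last requirement says that the reproducing kernel Hilbert space of $C$ contains these functions $h$. It holds for Brownian motion, its repeated integrals, and all Matérn processes.

The next proposition constructs the equivalent models. Let $0=t_0<\cdots<t_K\le1$. Let $h_k,c_k$ be continuous functions such that
$$h_k=0\text{ outside }(t_{k-1},t_k),\qquad\int\rho h_k^2=1,\qquad c_k=0\text{ on }[0,t_k].\tag{4}$$

**Proposition 1.** *Consider a nonreactive model with normal errors of variance $\sigma^2>0$, covariance $C$, and curve*
$$X=R+\sum_{k=1}^K(\tau\zeta_kh_k+\eta_kc_k).\tag{5}$$
*Here $\tau>0$, $R$ has continuous paths, and the $\zeta_k,\eta_k$ are independent standard normal variables, independent of $R$. Let $\gamma_m=(\tau^{-2}+bm/\sigma^2)^{-1/2}$. For every $|\gamma|\le\gamma_m$ there is a model with the same visit rule, error law and observed law, whose covariance is*
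$$C+\gamma\sum_{k=1}^K(h_k\otimes c_k+c_k\otimes h_k).$$
*Its curve also has the form (5), with the same marginal laws for $R$, $\zeta_k$ and $\eta_k$.*

**Remark 2.** In the new model, $\eta_k$ responds linearly to the discrepancy between $\zeta_k$ and its estimate from the readings in $(t_{k-1},t_k]$. This resembles the effect of a dose that was set too high or too low. The extreme values of $\gamma$ need strong feedback. The proof shows that feedback explaining at most a fraction $r^2$ of the variance of each $\eta_k$ still permits $\gamma=r\gamma_m$.

Regard $\rho$ as a multiplication operator and define
$$\mathcal B=\{B:\ B\text{ is triangular and }B^*\rho B\le C\},\qquad
\mathcal S=\{B+B^*:B\in\mathcal B\}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) We have $\sup_{C'\in\mathcal C_m}\|C'-C\|_{\rm HS}=O(m^{-1/2})$. For any $C_m\in\mathcal C_m$, every weak limit point of $m^{1/2}(C_m-C)$ in the Hilbert–Schmidt space belongs to $\sigma a^{-1/2}\mathcal S$.*

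*(b) If Assumption 3 also holds, every element of $\sigma b^{-1/2}\mathcal S$ is the limit in Hilbert–Schmidt norm of $m^{1/2}(C_m-C)$ for some $C_m\in\mathcal C_m$.*

*Thus, under all three assumptions and for Poisson visits, $m^{1/2}(\mathcal C_m-C)$ converges to $\sigma\mathcal S$ in the sense given by (a) and (b).*

**Remark 3.** This mode of convergence is known as Mosco convergence. Part (a) allows competing models with rough, non-Gaussian curves and other error laws. The models in part (b) have the same normal errors as the reference model. For Poisson visits, knowing the error law therefore does not reduce the limiting set.

### 4.3 Eigenvalues and eigenfunctions

For $f\in L^2$ and $s\in[0,1]$, let
$$w(s)=\int_s^1\frac{f^2}{\rho},\qquad
v(s)=\inf\{\langle f-g,C(f-g)\rangle:\ g\in L^2,\ g=0\text{ on }(s,1]\}.$$
Here $w(s)$ measures the noise that enters the score $\langle X,f\rangle$ after time $s$, and $v(s)$ is the error variance when that score is predicted linearly from the curve up to time $s$. Let $G$ be the greatest continuous convex function on $[0,w(0)]$ such that $G\{w(s)\}\le v(s)$ for all $s$. Define
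$$J(f)=\int_0^{w(0)}G'(x)^{1/2}\,dx.\tag{6}$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\kappa_j>0$ be a simple eigenvalue, and put $J_j=J(\varphi_j)$.*

*(a) For any $C_m\in\mathcal C_m$,*
$$\limsup_{m\to\infty}m^{1/2}|\kappa_j(C_m)-\kappa_j|\le2\sigma a^{-1/2}J_j .$$

*(b) If Assumption 3 also holds, every number of absolute value at most $2\sigma b^{-1/2}J_j$ is the limit of $m^{1/2}\{\kappa_j(C_m)-\kappa_j\}$ for some $C_m\in\mathcal C_m$.*

*Thus, under all three assumptions and for Poisson visits, the identified set of the $j$th eigenvalue is within Hausdorff distance $o(m^{-1/2})$ of*
$$\big[\kappa_j-2\sigma J_jm^{-1/2},\ \kappa_j+2\sigma J_jm^{-1/2}\big].$$

**Corollary 1.** *Under Assumptions 1–3, let $\kappa_j>0$ be simple. Then $J_j>0$, and for every $m$ neither $\kappa_j$ nor $\varphi_j$, up to sign, is identified.*

**Remark 4.** Some flexibility of the curve is necessary. If $C$ has finite rank and analytic eigenfunctions, any initial segment determines the curve. Then $v(s)=0$ for $s>0$, so $J_j=0$, and part (a) gives an identified set of width $o(m^{-1/2})$.

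### 4.4 Minimax rates

Take $\rho=1$, which can always be arranged by changing $a$ and $b$. Fix an integer $d\ge1$, and write $\|X\|_{(d)}=\max_{0\le k\le d}\sup_t|X^{(k)}(t)|$. Let $\mathcal M_m$ be the class of models with $d$ times continuously differentiable curves such that
$$E\|X\|_{(d)}^4\le L,\qquad E(\epsilon_j^4\mid\mathcal F_{T_j-})\le L,\qquad\kappa_1-\kappa_2\ge1 .$$

**Theorem 4.** *Let $L$ exceed a constant depending only on $d$. For all $n,m\ge1$, the minimax risk over $\mathcal M_m$ under each of the losses*
$$\|\widehat C-C\|_{\rm HS}^2,\qquad(\widehat\kappa_1-\kappa_1)^2,\qquad\min_\pm\|\widehat\varphi_1\pm\varphi_1\|^2$$
*lies between two positive multiples of $n^{-1}+m^{-1}$, with constants depending only on $a,b,d,L$. The estimators based on (1) attain this rate. The lower bound holds even if the visit rule is any fixed and known rule and the errors are known to be standard normal.*

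**Remark 5.** For independent designs, the minimax squared error for a covariance of smoothness $d$ is of order $n^{-1}+(nm^2)^{-d/(d+1)}$ (Yan and Yao, 2026). Additional subjects and additional smoothness both reduce its second term. Neither improves the order of the term $m^{-1}$ in Theorem 4.

## 5 An Example

Let the reference curve be standard Brownian motion, observed with normal errors at Poisson times of rate $m$. Then $\kappa_1=4/\pi^2$ and $\varphi_1(t)=2^{1/2}\sin(\pi t/2)$. Put
$$\Phi(s)=\int_s^1\varphi_1=\frac{2^{3/2}}{\pi}\cos(\pi s/2).$$
Since $\langle X,\varphi_1\rangle=\int\Phi\,dX$, we have $v(s)=\int_s^1\Phi^2$. The slope $dv/dw=(4/\pi^2)\cot^2(\pi s/2)$ increases with $w$, so $v$ is already a convex function of $w$. Hence
$$J_1=\int_0^1\varphi_1\Phi=\Phi(0)^2/2=\kappa_1 .$$
By Theorem 3, the extremes of the identified set of the leading eigenvalue are
$$\kappa_1\{1\pm2\sigma m^{-1/2}+o(m^{-1/2})\}.$$
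With $n$ completely observed Gaussian curves, the sample eigenvalue has asymptotic standard deviation $\kappa_1(2/n)^{1/2}$. To first order, the half-width due to feedback exceeds this standard deviation until $m$ reaches $2\sigma^2n$.

## 6 Discussion

Ignorability of the visits suffices for the mean, while the covariance needs an additional assumption, such as nonreactivity. By Proposition 1, a perfect fit to a conventional Gaussian model does not establish that assumption. It has to come from knowledge of the study, for example that visits involve no intervention and that specimens are assayed only after follow-up. Otherwise the bounds in (3) can accompany a weighted analysis.

Our constants are exact only for Gaussian reference models with Poisson visits, and only as $m\to\infty$. For informative visits the inner and outer limits differ by the factor $(b/a)^{1/2}$. For non-Gaussian reference curves we have proved the outer limit, but not that it is attained. The lower bounds of order $m^{-1/2}$ use feedback from the readings, and they do not apply to models in which the errors are independent of the entire curve. The exact identified set at a fixed $m$ remains open.

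## Supplementary Material

## S.1 Proofs

### S.1.1 The weighted covariance

*Proof of Theorem 1.* Put $M(f)=Z_p(f)-\langle X,f\rangle$. Then
$$M(f)=\sum_j\frac{f(T_j)\epsilon_j}{\lambda(T_j)}+\int_0^1\frac{f(t)\{X(t)-p(t)\}}{\lambda(t)}\{dN(t)-\lambda(t)\,dt\}.$$
Stopping both terms at time $t$ gives a square-integrable $\mathcal F$-martingale that starts at zero. For the first term this follows from Assumption 1(ii), because $f(T_j)/\lambda(T_j)$ is $\mathcal F_{T_j-}$-measurable. For the second it follows from Assumption 1(i), because the integrand is predictable.

The martingale has finite variation, and its jump at $T_j$ is $f(T_j)\{Y_j-p(T_j)\}/\lambda(T_j)$. Taking expected quadratic covariations gives
$$E\{M(f)M(g)\}=\int fgD_p.\tag{S1}$$

Define $B$ by $\langle f,Bg\rangle=\operatorname{cov}\{M(f),\langle X,g\rangle\}$. Expanding $\operatorname{cov}\{Z_p(f),Z_p(g)\}$ and using (S1) gives $\Gamma_p=C+B+B^*$. The Cauchy–Schwarz inequality gives (2). Hence $B^*B\le\delta^2C$ and $\|B\|_{\rm HS}^2\le\delta^2\operatorname{tr}C$.

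If $f$ is supported in $(s,1]$ and $g$ in $[0,s]$, then $E\{M(f)\mid\mathcal F_s\}=0$ and $\langle X,g\rangle$ is $\mathcal F_s$-measurable. Thus $\langle f,Bg\rangle=0$, and letting $s$ range over the rationals shows that $B$ is triangular. In a nonreactive model, conditioning on $\mathcal F_0$ gives $B=0$.

The kernels of $B$ and $B^*$ have essentially disjoint supports, which proves the first bound in (3). For a unit vector $f$ and $q=\langle f,Cf\rangle^{1/2}$, (2) gives
$$(q-\delta)^2\le\langle f,\Gamma_pf\rangle+\delta^2\le(q+\delta)^2 .$$
So $(\langle f,\Gamma_pf\rangle+\delta^2)^{1/2}$ is within $\delta$ of $q$. Minimize over the unit vectors of a $j$-dimensional subspace, and take the supremum over such subspaces. The Courant–Fischer principle gives the second bound. $\square$

### S.1.2 Models with the same observed law

*Proof of Proposition 1.* Fix $r_1,\ldots,r_K\in[-1,1]$. At time zero draw $R$ and independent standard normal variables $\zeta_k,\eta_k'$. We generate the record and the $\eta_k$ successively over the blocks $I_k=(t_{k-1},t_k]$.

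Let $\mathcal H_{k-1}$ be generated by $R$, the variables $\zeta_l,\eta_l$ with $l<k$, and the record up to $t_{k-1}$. The variables $\zeta_k$ and $\eta_k'$ have not yet been used, so they are independent of $\mathcal H_{k-1}$. By (4), the curve on $I_k$ is $A_k+\tau\zeta_kh_k$, where $A_k=R+\sum_{l<k}\eta_lc_l$ is $\mathcal H_{k-1}$-measurable.

Generate visits in $I_k$ by the given rule, and readings by adding fresh normal errors. Given $\mathcal H_{k-1}$ and $\zeta_k$, this part of the record has density (Andersen et al., 1993, §II.7)
$$\exp\Big(-\int_{I_k}\lambda\Big)\prod_{T_j\in I_k}\lambda(T_j)\ \prod_{T_j\in I_k}\phi_\sigma\{Y_j-A_k(T_j)-\tau\zeta_kh_k(T_j)\},\tag{S2}$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density.

The factors involving $\lambda$ are functions of the record alone. By Bayes' formula, given $\mathcal H_{k-1}\vee\mathcal O_{t_k}$, the variable $\zeta_k$ is therefore $N(\widehat\zeta_k,\nu_k^2)$, where
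$$\nu_k^2=\Big(1+\frac{\tau^2Q_k}{\sigma^2}\Big)^{-1},\qquad Q_k=\sum_jh_k(T_j)^2,\qquad
\widehat\zeta_k=\frac{\tau\nu_k^2}{\sigma^2}\sum_jh_k(T_j)\{Y_j-A_k(T_j)\}.$$
Set
$$U_k=(\zeta_k-\widehat\zeta_k)/\nu_k,\qquad\eta_k=r_kU_k+(1-r_k^2)^{1/2}\eta_k'.$$
The pair $(U_k,\eta_k')$ is standard bivariate normal and independent of $\mathcal H_{k-1}\vee\mathcal O_{t_k}$. Hence $\eta_k$ is standard normal and independent of that $\sigma$-field. After $t_K$, continue the record with the curve $R+\sum_k\eta_kc_k$.

Let $\mathcal F_t$ be generated by the initial draws and the record up to $t$. Since $\eta_k$ is $\mathcal F_{t_k}$-measurable and $c_k$ vanishes on $[0,t_k]$, the curve is continuous and adapted. Assumption 1 holds by construction.

Now list the variables in the order
$$R,\quad\text{record on }I_1,\quad\eta_1,\quad\ldots,\quad\text{record on }I_K,\quad\eta_K,\quad\text{record after }t_K .$$
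Given the earlier entries, the record on $I_k$ has density (S2) averaged over a standard normal $\zeta_k$. Given the earlier entries, each $\eta_k$ is standard normal. The last entry is generated from a curve determined by the earlier entries. None of these conditional laws involves $r_1,\ldots,r_K$. The joint law of the list is therefore the same as when all $r_k=0$, which is the original model. In particular, the observed law and the law of $R+\sum_k\eta_kc_k$ are unchanged.

The $\zeta_k$ are independent of one another and of $R$. For $l<k$, $\zeta_k$ is independent of $\eta_l$, which is $\mathcal H_{k-1}$-measurable. For $l>k$, $\eta_l$ is independent of $\zeta_k$, which is $\mathcal H_{l-1}$-measurable. Finally,
$$E(\zeta_k\eta_k)=E\{(\widehat\zeta_k+\nu_kU_k)\eta_k\}=r_kE\nu_k .$$
The new covariance is thus
$$C+\sum_kr_kE(\tau\nu_k)(h_k\otimes c_k+c_k\otimes h_k).$$

The number $E(\tau\nu_k)$ depends only on the observed law, and hence not on $r_1,\ldots,r_K$. Since $EQ_k=E\int h_k^2\lambda\le bm$, Jensen's inequality gives
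$$E(\tau\nu_k)=E(\tau^{-2}+Q_k/\sigma^2)^{-1/2}\ge\gamma_m .$$
Taking $r_k=\gamma/E(\tau\nu_k)$ completes the proof. $\square$

### S.1.3 The identified set

*Proof of Theorem 2(a).* Let $f_t=m^{1/2}1_{[t-m^{-1/2},\,t)\cap[0,1]}$, and use the predictable forecast
$$p(t)=Z_0(f_t)=\sum_jf_t(T_j)Y_j/\lambda(T_j).$$
In the reference model, (S1) gives $E\{p(t)-\langle X,f_t\rangle\}^2=O(m^{-1/2})$ uniformly in $t$. By mean-square continuity, $e_m(t)=E\{X(t)-p(t)\}^2$ is bounded uniformly in $m$ and $t$, and it tends to zero for each $t>0$. Still in the reference model, $\Gamma_p=C$ and
$$D_p(t)=E\Big[\frac{\sigma^2+\{X(t)-p(t)\}^2}{\lambda(t)}\Big]\le\frac{\sigma^2+e_m(t)}{am\rho(t)}.$$

Take any model with the same observed law, and let $C_m$ be its covariance. It has the same $\Gamma_p$ and $D_p$. Theorem 1 gives $C_m-C=-(B_m+B_m^*)$, with $B_m$ triangular and
$$am\langle f,B_mg\rangle^2\le\Big\{\int\frac{f^2(\sigma^2+e_m)}{\rho}\Big\}\langle g,C_mg\rangle.\tag{S3}$$

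Assumption 1 also gives $\operatorname{tr}C_m\le E\sum_jY_j^2/\lambda(T_j)$. The right side depends only on the observed law, and in the reference model it equals $E\|X\|^2+\sigma^2$. Hence (S3) yields $\|B_m\|_{\rm HS}=O(m^{-1/2})$, uniformly over the competing models. This proves the first assertion.

Along any subsequence, the operators $-(am)^{1/2}B_m/\sigma$ have a weak limit point $B$. It is triangular, because triangular operators form a closed subspace. By (S3), dominated convergence and $C_m\to C$,
$$\langle f,Bg\rangle^2\le\Big(\int f^2/\rho\Big)\langle g,Cg\rangle .$$
Taking $f=\rho Bg$ gives $B^*\rho B\le C$. The corresponding limit of $m^{1/2}(C_m-C)$ is $\sigma a^{-1/2}(B+B^*)$, as required. $\square$

Call $B=\sum_kh_k\otimes c_k$ *elementary* if the continuous functions $h_k,c_k$ satisfy (4), each $h_k$ is infinitely differentiable with compact support in $(t_{k-1},t_k)$, and $\sum_kc_k\otimes c_k\le\theta^2C$ for some $\theta<1$. Such an operator belongs to $\mathcal B$, since $B^*\rho B=\sum_kc_k\otimes c_k$. The next lemma is a concrete variant of the density theorem of Erdos (1968).

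**Lemma S1.** *Under Assumption 2, the elementary operators are dense in $\mathcal B$ in Hilbert–Schmidt norm.*

*Proof.* Let $B\in\mathcal B$ and $A=\rho^{1/2}B$, so that $A$ is triangular and $A^*A\le C$. Take $t_k=k/K$. Choose smooth $h_k$, compactly supported in $(t_{k-1},t_k)$, such that $\psi_k=\rho^{1/2}h_k$ has unit norm and $\|\psi_k-K^{1/2}1_{I_k}\|\le1/K$.

The projection $\Pi=\sum_k\psi_k\otimes\psi_k$ is within $2/K$ in operator norm of the projection onto step functions on these blocks. Let $(Vu)(s)=u(s+1/K)$, with $u$ extended by zero. Both $\Pi$ and $V$ are contractions that converge strongly to the identity as $K\to\infty$. Therefore $\Pi VA\to A$ in Hilbert–Schmidt norm.

For $0<\theta<1$, put $c_k=\theta A^*V^*\psi_k$. Then
$$\sum_kh_k\otimes c_k=\theta\rho^{-1/2}\Pi VA,\qquad
\sum_kc_k\otimes c_k=\theta^2A^*V^*\Pi VA\le\theta^2C .$$
Since $V^*\psi_k$ is supported in $[t_k,1]$ and $A$ is triangular, $c_k$ vanishes on $[0,t_k]$.

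Because $c_k\otimes c_k\le C$, the Riesz representation theorem gives a square-integrable variable $\xi_k$ with $c_k(t)=\operatorname{cov}\{\xi_k,X(t)\}$ almost everywhere. This version of $c_k$ is continuous. The operator $\sum_kh_k\otimes c_k$ is thus elementary. Let $K\to\infty$ and then $\theta\to1$. $\square$

*Proof of Theorem 2(b).* First let $B$ be elementary. By Assumption 3 there is $\tau>0$ with $\tau^2\sum_kh_k\otimes h_k\le(1-\theta^2)C$. Hence
$$C-\tau^2\sum_kh_k\otimes h_k-\sum_kc_k\otimes c_k$$
is a continuous covariance function. Let $R$ be Gaussian with this covariance and mean $\mu$.

The process (5) has the finite-dimensional distributions of the reference curve. It therefore has a continuous version, and so does $R$. In a nonreactive model with normal errors, the law of the curve, the visit rule and $\sigma$ determine the observed law. Proposition 1 now gives
$$C+\gamma(B+B^*)\in\mathcal C_m\qquad(|\gamma|\le\gamma_m,\ m\ge1).\tag{S4}$$
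Since $m^{1/2}\gamma_m\to\sigma b^{-1/2}$, the assertion holds for elementary $B$. The set of operators whose distance from $m^{1/2}(\mathcal C_m-C)$ tends to zero is closed. Lemma S1 therefore extends the assertion to all $B\in\mathcal B$. $\square$

### S.1.4 Eigenvalues and eigenfunctions

The first step of the next proof is a discrete form of the interpolation theorem of Lance (1969). The second solves a concave allocation problem with cumulative constraints. Its convex minorant solution is known from transmission scheduling (Yang and Ulukus, 2012).

**Lemma S2.** *For every $f\in L^2$, $\sup_{B\in\mathcal B}\langle f,Bf\rangle=J(f)$.*

*Proof.* Put $F=f\rho^{-1/2}$. We first show that the supremum equals
$$\sup\Big\{\langle|F|,u\rangle:\ u\ge0,\ \int_s^1u^2\le v(s)\text{ for all }s\Big\}.\tag{S5}$$

Given $B\in\mathcal B$, let $u=\rho^{1/2}|Bf|$, so that $\langle f,Bf\rangle\le\langle|F|,u\rangle$. If $g$ vanishes on $(s,1]$, so does $Bg$. Hence
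$$\int_s^1u^2=\int_s^1\rho\{B(f-g)\}^2\le\langle f-g,C(f-g)\rangle,$$
and $u$ is feasible in (S5).

Conversely, let $u$ be feasible. Take $t_k=k/K$ and $\alpha_k=\|u1_{I_{k+1}}\|$ for $1\le k<K$, so that $\sum_{l\ge k}\alpha_l^2\le v(t_k)$. Work in $L^2\oplus\mathbb R^K$, and let $o_1,\ldots,o_K$ be the standard basis of the second summand. Put $x=C^{1/2}f$, and let $E_s$ be the closure of $\{C^{1/2}g:g=0\text{ on }(s,1]\}$. The squared distance from $x$ to $E_s$ is $v(s)$.

We construct orthonormal vectors $z_{K-1},\ldots,z_1$, in that order, with $z_k\perp E_{t_k}$ and $\langle z_k,x\rangle=\alpha_k$. Suppose that the $z_l$ with $l>k$ have been constructed. They are orthogonal to $E_{t_k}$, because the spaces $E_s$ increase. Let $y$ be the component of $x$ orthogonal to $E_{t_k}$ and to these vectors. Then
$$\|y\|^2=v(t_k)-\sum_{l>k}\alpha_l^2\ge\alpha_k^2 .$$
Take
$$z_k=\frac{\alpha_k}{\|y\|^2}\,y+\Big(1-\frac{\alpha_k^2}{\|y\|^2}\Big)^{1/2}o_k,$$
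or $z_k=o_k$ if $y=0$. The direction $o_k$ has not been used before, so $z_k$ has the required properties.

Define $c_k$ by $\langle c_k,g\rangle=\langle z_k,C^{1/2}g\rangle$. It vanishes on $[0,t_k]$, and Bessel's inequality gives $\sum_kc_k\otimes c_k\le C$. Choose unit vectors $\psi_k$ supported in $I_k$ with $\langle F,\psi_k\rangle=\|F1_{I_k}\|$. Then $B=\sum_{k<K}(\rho^{-1/2}\psi_k)\otimes c_k$ belongs to $\mathcal B$, and
$$\langle f,Bf\rangle=\sum_{k<K}\|F1_{I_k}\|\,\|u1_{I_{k+1}}\|\ge\int_0^{1-1/K}|F(s)|u(s+1/K)\,ds .$$
The right side tends to $\langle|F|,u\rangle$. This proves the equality with (S5).

It remains to evaluate (S5). The function $G$ is the supremum of the affine functions $l$ satisfying $l\{w(s)\}\le v(s)$ for all $s$. This supremum is finite, convex and lower semicontinuous on a compact interval, and hence continuous. Since $v\ge0$ and $v(1)=w(1)=0$, $G$ is nondecreasing and absolutely continuous, with $G(0)=0$.

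The map $w$ carries the measure $F(s)^2ds$ to Lebesgue measure on $[0,w(0)]$, and it is one-to-one outside a null set of the former measure. Thus $u=|F|\{G'(w)\}^{1/2}$ satisfies
$$\int_s^1u^2=G\{w(s)\}\le v(s),\qquad\langle|F|,u\rangle=J(f).$$

For any feasible $u$, define $\beta$ by $\beta\{w(s)\}=u(s)^2/F(s)^2$ where $F(s)\ne0$, and let $\beta_*$ be its nondecreasing rearrangement. Then $\langle|F|,u\rangle=\int\beta_*^{1/2}$, and
$$\int_0^{w(s)}\beta_*\le\int_0^{w(s)}\beta\le v(s).$$
The function $x\mapsto\int_0^x\beta_*$ is continuous and convex, so it is at most $G(x)=\int_0^xG'$.

For $\varepsilon>0$, the function $q=(G'+\varepsilon)^{-1/2}$ is bounded, nonnegative and nonincreasing. It is therefore a mixture of indicators of initial intervals, and $\int q\beta_*\le\int qG'$. Consequently
$$\int\beta_*^{1/2}\le\frac12\int(q\beta_*+q^{-1})\le\frac12\int(qG'+q^{-1})\le\int(G'+\varepsilon)^{1/2}.$$
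Letting $\varepsilon\to0$ gives $\langle|F|,u\rangle\le J(f)$. $\square$

*Proof of Theorem 3.* For a simple positive eigenvalue and self-adjoint $\Delta\to0$, the standard perturbation expansion (Hsing and Eubank, 2015, Ch. 5) is
$$\kappa_j(C+\Delta)=\kappa_j+\langle\varphi_j,\Delta\varphi_j\rangle+O(\|\Delta\|_{\rm HS}^2).\tag{S6}$$
By Theorem 2(a), the remainder is $O(m^{-1})$ uniformly over $\mathcal C_m$. The linear term is weakly continuous in $\Delta$.

The set $\mathcal B$ is closed under multiplication by numbers in $[-1,1]$. By Lemma S2, $\{\langle\varphi_j,S\varphi_j\rangle:S\in\mathcal S\}$ is thus an interval with closure $[-2J_j,2J_j]$. Parts (a) and (b) now follow from the corresponding parts of Theorem 2, with a diagonal argument for the endpoints. When $a=b=1$, the rescaled identified sets are uniformly bounded subsets of the line with equal inner and outer limits. They therefore converge in Hausdorff distance. $\square$

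*Proof of Corollary 1.* The eigenfunction $\varphi_j$ is continuous, so it has a constant nonzero sign on some interval. Choose smooth, nonnegative, nonzero functions $h$ and $c$ supported inside the first and second thirds of that interval. Scale them so that $\int\rho h^2=1$ and $c\otimes c\le C/4$, as Assumption 3 permits. Then $B=h\otimes c$ is elementary with $K=1$, and
$$\langle\varphi_j,B\varphi_j\rangle=\langle\varphi_j,h\rangle\langle\varphi_j,c\rangle>0 .$$
Lemma S2 gives $J_j>0$. By (S4) and (S6), the covariance $C+\gamma(B+B^*)$ belongs to $\mathcal C_m$ and has a different $j$th eigenvalue for all small $\gamma\ne0$.

The function $(B+B^*)\varphi_j$ is nonzero but vanishes on the last third of the interval, so it is not a multiple of $\varphi_j$. Hence $\varphi_j$ is not an eigenfunction of the new covariance. $\square$

### S.1.5 Minimax rates

*Proof of Theorem 4.* We write $\lesssim$ for inequality up to a constant depending on $a,b,d,L$.

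*Upper bound.* Write $\widetilde X-X=\Delta+W$, where $W=\epsilon_j$ on $(T_{j-1},T_j]$ and $W=0$ after the last visit. The visits divide $[0,1]$ into gaps. Let $\ell(t)$ be the length of the gap containing $t$.

A fixed interval of length $u$ contains no visit with probability at most $e^{-amu}$. Thus $\operatorname{pr}\{\ell(t)>2u\}\le2e^{-amu}$, and $E\ell(t)^k\lesssim m^{-k}$ for $k\le4$. Also
$$|\Delta(t)|\le\|X\|_{(d)}\big[\ell(t)+1\{\text{no visit in }[t,1]\}\big].$$
The Cauchy–Schwarz inequality gives $E\Delta(t)^2\lesssim m^{-2}+e^{-am(1-t)/2}$, and so $E\|\Delta\|^2\lesssim m^{-1}$.

Next, $\langle W,f\rangle=\sum_j\epsilon_j\int_{T_{j-1}}^{T_j}f$. The coefficient of $\epsilon_j$ is $\mathcal F_{T_j-}$-measurable, so the terms are orthogonal and
$$E\langle W,f\rangle^2\le L^{1/2}E\sum_j\Big(\int_{T_{j-1}}^{T_j}f\Big)^2\le L^{1/2}\int f(t)^2E\ell(t)\,dt\lesssim\|f\|^2/m .$$
The same measurability gives $EW(t)^4\le L$. We conclude that
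$$\sup_{\|f\|=1}E\langle\widetilde X-X,f\rangle^2\lesssim m^{-1},\qquad E\|\widetilde X\|^4\lesssim1.\tag{S7}$$

For any square-integrable random element $H$ of $L^2$ and an orthonormal basis $(g_l)$, (S7) implies
$$\|\operatorname{cov}(\widetilde X-X,H)\|_{\rm HS}^2=\sum_l\sup_{\|f\|=1}\operatorname{cov}(\langle\widetilde X-X,f\rangle,\langle H,g_l\rangle)^2\lesssim m^{-1}E\|H\|^2 .$$
Apply this to both terms of
$$\operatorname{cov}(\widetilde X,\widetilde X)-C=\operatorname{cov}(\widetilde X-X,\widetilde X)+\operatorname{cov}(X,\widetilde X-X).$$
The squared norm of this difference is $\lesssim m^{-1}$. The fourth moment bound in (S7) gives $E\|\widehat C-\operatorname{cov}(\widetilde X,\widetilde X)\|_{\rm HS}^2\lesssim n^{-1}$. This proves the bound for $\widehat C$. The other two follow from the inequalities (Bosq, 2000, Lemmas 4.2 and 4.3)
$$|\widehat\kappa_1-\kappa_1|\le\|\widehat C-C\|_{\rm HS},\qquad
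\min_\pm\|\widehat\varphi_1\pm\varphi_1\|\le\frac{2^{3/2}\|\widehat C-C\|_{\rm HS}}{\kappa_1-\kappa_2}.$$

*Lower bound.* Fix a visit rule and standard normal errors, and take $h,c$ as in Example 1. For $0\le\gamma\le1$, let $C_\gamma$ be the rank-two covariance whose matrix in the orthonormal system $(h,c)$ is
$$\Sigma_\gamma=\begin{pmatrix}2&2+\gamma\\2+\gamma&5\end{pmatrix}.$$
Its determinant is at least 1, and its eigenvalues are $7/2\pm\{9/4+(2+\gamma)^2\}^{1/2}$. Its leading eigenfunction makes an angle $\vartheta\in(0,\pi/4)$ with $c$, where $\tan2\vartheta=2(2+\gamma)/3$. The eigengap is thus at least 5, and each of the three targets differs between $C_0$ and $C_\gamma$ by at least a constant times $\gamma$.

Let $\omega,\zeta,\eta$ be independent standard normal variables. The nonreactive curve $X=\omega(h+2c)+\zeta h+\eta c$ has covariance $C_0$. Apply Proposition 1 with $K=1$, $t_1=1/2$ and $\tau=\sigma=1$. It gives a model with the same observed law and covariance $C_\gamma$, where $\gamma=(1+bm)^{-1/2}$. In both models the three coefficients are marginally standard normal, so both belong to $\mathcal M_m$ once $L$ exceeds a constant depending on $d$. Every estimator has the same distribution under the two models. Its maximum risk is therefore at least a constant times $\gamma^2\asymp m^{-1}$.

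Finally, compare the nonreactive centred Gaussian models with covariances $C_0$ and $C_\gamma$, where $\gamma=n^{-1/2}$. These also belong to $\mathcal M_m$ for large $L$. The record is generated from the curve by the same Markov kernel in both. The Kullback–Leibler divergence between the two samples is therefore at most $n$ times that between $N(0,\Sigma_0)$ and $N(0,\Sigma_\gamma)$, which is $\lesssim n\gamma^2=1$.

If two laws have divergence at most $\alpha$, every test between them has maximum error probability at least $e^{-\alpha}/4$ (Tsybakov, 2009, Theorem 2.2). The maximum risk is thus at least a constant times $n^{-1}$. The two lower bounds together give the result. $\square$
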